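# Limiting Normal Operator and Absolute Minimizers of Quasiconvex Supremal Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** We write the Aronsson equation of a lower semicontinuous quasiconvex Hamiltonian $H:\mathbb R^m\to\mathbb R$ in terms of its limiting normal operator. Every absolute minimizer of $\operatorname{ess\,sup}H(\nabla u)$ is a viscosity solution of this equation. Conversely, every locally Lipschitz viscosity solution is an absolute minimizer, provided that $H$ has no flat part outside its global minimizers or that $H$ is locally Lipschitz. In the first case $H$ may be nonconvex and discontinuous. The converse can fail for Hölder continuous Hamiltonians with flat parts.

**Keywords** Quasiconvex function · Normal operator · Absolute minimizer · Aronsson equation

**Mathematics Subject Classification (2020)** 49J52 · 26B25 · 35D40 · 35J94 · 49K20

## 1 Introduction

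The calculus of variations in $L^\infty$ deals with the functional $\operatorname{ess\,sup}H(\nabla u)$. The natural assumption on $H$ is quasiconvexity, that is, convexity of its sublevel sets [5]. The natural solutions are the absolute minimizers of Aronsson [2], which are optimal on every subdomain. For smooth $H$, the Euler–Lagrange equation of the problem is the Aronsson equation $\langle\nabla^2u\,\nabla H(\nabla u),\nabla H(\nabla u)\rangle=0$.

Jensen [14] proved that its viscosity solutions are exactly the absolute minimizers when $H(p)=\|p\|^2$. This was extended to $C^2$ Hamiltonians in [13, 22], and necessity was obtained for $C^1$ Hamiltonians in [11]. For nonsmooth convex $H$, Armstrong, Crandall, Julin and Smart [1] replaced $\nabla H$ by the subdifferential, proved necessity, and posed sufficiency as an open problem. After partial results in [9, 16], Morfe [15] proved sufficiency for all Finsler norms. His proof depends on positive homogeneity, and he leaves the non-homogeneous case open.

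Beyond convexity, the subdifferential no longer gives the right equation (see Section 5). Absolute minimality is a property of the sublevel sets of $H$, and quasiconvex analysis has first order tools built on these sets, the normal operators [3, 7]. Among them, the limiting normal operator $N^l_H$ of Aussel and Pištěk [4] is local, quasimonotone and outer semicontinuous. It was designed to give optimality conditions that are both necessary and sufficient in quasiconvex programming.

We show that it does the same for variational problems in $L^\infty$. Let $H$ be real valued, lower semicontinuous and quasiconvex, and replace $\nabla H$ by the nonzero elements of $N^l_H$. The resulting equation is always necessary for absolute minimality. Our main result is that, for locally Lipschitz $u$, it is also sufficient when $H$ has no flat part outside its global minimizers. No continuity, convexity, homogeneity or coercivity of $H$ is needed. Arbitrary flat parts are allowed if $H$ is locally Lipschitz, but not if it is only Hölder continuous. For convex $H$, the result answers the question of [1] affirmatively. Hamiltonians depending on $x$ or $u$ are not treated.

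As in [8, 13, 15], the proof goes through comparison with cones. An induction on sections of the sublevel sets reduces this comparison to a case where a certain marginal function is convex. Test functions are then built from a self-concordant barrier [18] of a sublevel set. We also use a measure estimate of Alexandrov–Bakelman–Pucci type, in the sliding form of [21], and an exterior ball argument in the style of Hopf and Bony [6].

Section 2 fixes notation and recalls known facts. Section 3 introduces the equation, states the optimality conditions and proves necessity. Sufficiency is proved in Section 4. Section 5 compares the equation with its subdifferential form.

## 2 Preliminaries

Throughout, $U\subset\mathbb R^m$ is open, and $V\Subset U$ means that $V$ is a nonempty open set with compact closure in $U$. Open Euclidean balls are denoted by $B(x,r)$. A *test function* for $u$ at $y$ is a $C^2$ function $\varphi$ such that $u-\varphi$ has a local maximum at $y$.

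The normal cone to a convex set $C$ at $p\in C$ is $N_C(p)$. A *convex body* is a compact convex set with nonempty interior. The support function of a nonempty compact convex set $K$ is $\sigma_K$, or simply $\sigma$. For $p\in K$, the relations $\omega\in N_K(p)$, $\sigma(\omega)=\langle p,\omega\rangle$ and $p\in\partial\sigma(\omega)$ are equivalent. If $v$ is locally Lipschitz on an open set $V$, then

$$\nabla v\in K\text{ a.e. in }V\iff v(y)-v(x)\le\sigma_K(y-x)\text{ whenever }[x,y]\subset V.\tag{1}$$

The function $H:\mathbb R^m\to\mathbb R$ is always lower semicontinuous and quasiconvex. Put $S_H(p)\equiv\{H\le H(p)\}$, and let $\bar S^<_H(p)$ be the closure of $\{H<H(p)\}$. The *limiting sublevel set* is $S^l_H(p)\equiv\operatorname{Liminf}_{q\to p}S_H(q)$. By [4, Theorem 1],

$$S^l_H(p)=\begin{cases}\bar S^<_H(p)&\text{if }p\in\bar S^<_H(p),\\ S_H(p)&\text{otherwise.}\end{cases}\tag{2}$$

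These sets are therefore convex and totally ordered by inclusion, and $p\in S^l_H(p)$. The *limiting normal operator* is $N^l_H(p)\equiv N_{S^l_H(p)}(p)$.

A convex set and its closure have the same interior, so $p$ is never interior to $\bar S^<_H(p)$. Hence $N^l_H(p)=\{0\}$ if and only if $H$ is constant near $p$. We call a nonempty open set on which $H$ is constant a *flat part* of $H$.

Every convex body has a self-concordant barrier [18, Theorem 2.5.1]. We need the following standard properties, see [17, Theorems 4.1.5, 4.1.7, 4.2.4 and 4.2.5].

**Proposition 1** *Let $K$ be a convex body. There are $\vartheta\ge1$ and a function $F\in C^3(\operatorname{int}K)$, with positive definite Hessian and tending to $+\infty$ at $\partial K$, such that the following holds. For $p\in\operatorname{int}K$, $a\in\mathbb R^m$ and $|a|_p\equiv\langle\nabla^2F(p)^{-1}a,a\rangle^{1/2}$,*

- (i) $|a|_p\le\sigma_K(a)-\langle p,a\rangle$;
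- (ii) $\langle\nabla F(p),q-p\rangle\le\vartheta$ *for all* $q\in K$;
- (iii) $\langle v,a\rangle\le3\vartheta|a|_p$ *whenever* $p\pm v\in K$;
- (iv) $F^*(\nabla F(p)+a)\le F^*(\nabla F(p))+\langle p,a\rangle+|a|_p^2$ *whenever* $|a|_p\le1/2$.

Here $F^*$ is the convex conjugate, which is of class $C^2$ on $\mathbb R^m$. Item (iv) follows by conjugating the lower bound of [17, Theorem 4.1.7], since $-s-\log(1-s)\le s^2$ on $[0,1/2]$.

## 3 Limiting Approach to Absolute Minimizers

### 3.1 The Normal Aronsson Equation

Write $E(u,V)\equiv\operatorname{ess\,sup}_VH(\nabla u)$.

**Definition 1** (Absolute minimizer) A locally Lipschitz function $u:U\to\mathbb R$ is an *absolute minimizer* if $E(u,V)\le E(v,V)$ whenever $V\Subset U$ and $v\in C(\bar V)$ is locally Lipschitz in $V$ and equal to $u$ on $\partial V$.

The equation we consider is

$$\langle\nabla^2u\,\omega,\omega\rangle=0,\qquad\omega\in N^l_H(\nabla u)\setminus\{0\}.\tag{3}$$

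**Definition 2** (Viscosity solution) A function $u\in C(U)$ is a *subsolution* of (3) if, for every test function $\varphi$ for $u$ at a point $y$ with $N^l_H(\nabla\varphi(y))\ne\{0\}$, there is a nonzero $\omega\in N^l_H(\nabla\varphi(y))$ such that $\langle\nabla^2\varphi(y)\omega,\omega\rangle\ge0$. It is a *viscosity solution* if, in addition, $-u$ is a subsolution for the Hamiltonian $p\mapsto H(-p)$.

**Theorem 1** (Necessary optimality condition) *Let $H:\mathbb R^m\to\mathbb R$ be lower semicontinuous and quasiconvex. Then every absolute minimizer is a viscosity solution of (3).*

**Theorem 2** (Sufficient optimality condition) *Let $H:\mathbb R^m\to\mathbb R$ be lower semicontinuous and quasiconvex, and assume one of the following:*

- (a) *every flat part of $H$ is contained in $\operatorname{argmin}H$;*
- (b) *$H$ is locally Lipschitz.*

*Then every locally Lipschitz viscosity solution of (3) is an absolute minimizer. In case (a), the equation is needed only at gradients outside $\operatorname{argmin}H$.*

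Hypothesis (a) says that $N^l_H$ is nontrivial outside $\operatorname{argmin}H$. It allows jumps: an example in the plane is $H(p)=|p_2|$ for $\|p\|_\infty\le1$ and $H(p)=\|p\|_\infty$ otherwise. Some hypothesis of this kind is necessary.

*Example 1* Fix $\alpha\in\,]0,1[$. Let $\Gamma\subset[0,1]$ be the symmetric Cantor set of dimension $\alpha$, and let $H:\mathbb R\to[0,1]$ be its Cantor function. Then $H$ is nondecreasing and $\alpha$-Hölder, and $N^l_H$ is nontrivial exactly on $\Gamma$. For $0<\beta<1-\alpha$, the function $g(p)\equiv\int_0^p\operatorname{dist}(q,\Gamma)^{-\beta}dq$ is an increasing homeomorphism of $\mathbb R$. A primitive $u$ of $g^{-1}$ is of class $C^2$ and satisfies $u''=\operatorname{dist}(u',\Gamma)^\beta$, so it solves (3). On $V=\,]0,g(1)[$ we have $E(u,V)=1$. The affine function $v$ with the same boundary values has slope less than $1$, so $E(v,V)<1$.

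### 3.2 Comparison with Cones

Let $u\in C(U)$, let $V\Subset U$, and let $K$ be nonempty, compact and convex. For $z\in\mathbb R^m$ put

$$M(z)\equiv\max_{y\in\bar V}\,\big(u(y)-\sigma_K(y-z)\big),\tag{4}$$

and let $Z(z)$ be the set of maximizers.

**Definition 3** (Peak) The pair $(V,z)$ is a *$K$-peak* of $u$ if $Z(z)\subset V\setminus\{z\}$.

Absence of peaks is the comparison with cones from above of [8, 13]. By compactness, a peak persists under small perturbations of $z$, of $u$ in the uniform norm, and of $K$ in the Hausdorff distance. Replacing $K$ by $K-\bar p$ and $u$ by $u-\langle\bar p,\cdot\rangle$ does not change $Z$. When $K$ is a convex body, we may and do assume in the proofs that $0\in\operatorname{int}K$.

*Proof of Theorem 1* By symmetry, it is enough to show that an absolute minimizer $u$ is a subsolution. Let $\varphi$ be a test function at $0$, with $u(0)=\varphi(0)=0$. Put $p\equiv\nabla\varphi(0)$, $X\equiv\nabla^2\varphi(0)$ and $N\equiv N^l_H(p)$. After shrinking $U$, the Lipschitz constant of $u$ is less than some $R$, and so $\|p\|<R$.

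Suppose that $(V,z)$ is a peak for a nonempty set $K_\lambda\equiv\{H\le\lambda\}\cap\bar B(0,R)$. For $c$ slightly less than $M(z)$, the set $V'\equiv\{y\in V:u(y)>c+\sigma_{K_\lambda}(y-z)\}$ has closure in $V\setminus\{z\}$. Comparing $u$ with $c+\sigma_{K_\lambda}(\cdot-z)$ on $V'$ gives $\nabla u\in K_\lambda$ a.e. in $V'$. Take $y\in V'$, and let $x$ be the point of $[z,y]\cap\partial V'$ closest to $y$. By (1),
$$u(y)\le u(x)+\sigma_{K_\lambda}(y-x)=c+\sigma_{K_\lambda}(y-z),$$
a contradiction. By (2), the set $K\equiv S^l_H(p)\cap\bar B(0,R)$ is either $K_{H(p)}$ or the limit of $K_\lambda$ as $\lambda\uparrow H(p)$. Hence $u$ has no $K$-peak. Also $N_K(p)=N$.

Now suppose that $N\ne\{0\}$ and $\langle X\omega,\omega\rangle<0$ on $N\setminus\{0\}$. The function $g\equiv\sigma_K-\langle p,\cdot\rangle$ is nonnegative, positively homogeneous, and zero exactly on $N$. We have
$$u(y)-\sigma_K(y)\le\tfrac12\langle Xy,y\rangle-g(y)+o(\|y\|^2).$$
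The right-hand side is negative on a small sphere $\|y\|=r$: the first term ensures this for directions near $N$, and the second for the remaining directions. Fix a nonzero $\omega\in N$ and put
$$f(y)\equiv u(y)-\sigma_K(y+\varepsilon\omega)+\varepsilon\langle p,\omega\rangle.$$
Then $f(0)=0$. For small $\varepsilon>0$ we have $f<0$ on the sphere, and $f(-\varepsilon\omega)\le\frac12\varepsilon^2\langle X\omega,\omega\rangle+o(\varepsilon^2)<0$. Thus $(B(0,r),-\varepsilon\omega)$ is a $K$-peak, a contradiction. □

In the other direction, absence of peaks implies minimality, one convex body at a time.

**Lemma 1** *Let $K$ be a convex body. Assume that $u\in C(U)$ has no $K$-peak and that $-u$ has no $(-K)$-peak. Let $V$ and $v$ be as in Definition 1, with $\nabla v\in K$ a.e. Then $u(y)-u(x)\le\sigma_K(y-x)$ whenever $[x,y]\subset V$.*

*Proof* Put $\Delta(x,y)\equiv u(y)-u(x)-\sigma(y-x)$, which is additive along segments. Let $G$ be the closure of $\{(x,y):[x,y]\subset V\}$. This set is compact and stable under passing to subsegments. By (1) applied to $v$,

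$$\Delta(b,x)+\Delta(x,b')\le0\quad\text{if }b,b'\in\partial V\text{ and }(b,x),(x,b')\in G.\tag{5}$$

We first observe the following.

(∗) *If $(x,y)\in G$ and $\Delta(x,y)>0$, there is $y'$ such that $(x,y')\in G$, $\Delta(x,y')\ge\Delta(x,y)$ and $[x,y']$ meets $\partial V$.*

If $[x,y]$ meets $\partial V$, take $y'=y$. Otherwise $y$ lies in the open set $W\equiv\{y':[x,y']\subset V\}$. Since $(W,x)$ is not a peak and $\Delta(x,x)=0$, the function $\Delta(x,\cdot)$ attains its maximum over $\bar W$ at some $y'\in\partial W$. This point has the required properties.

Let $A$ be the maximum of $\Delta(b,y)$ over $(b,y)\in G$ with $b\in\partial V$, and suppose that $A>0$. Among the maximizing pairs, choose one with $u(b)$ largest. Take $x\in[b,y]$ with $\Delta(b,x)=\Delta(x,y)=A/2$, take $y'$ from (∗), and let $b'\in[x,y']\cap\partial V$. Then
$$A\le\Delta(b,x)+\Delta(x,y')=\big(\Delta(b,x)+\Delta(x,b')\big)+\Delta(b',y').$$
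By (5), the pair $(b',y')$ is maximizing and the term in parentheses vanishes. Therefore $u(b')=u(b)+\sigma(x-b)+\sigma(b'-x)>u(b)$, a contradiction.

So $\Delta\le0$ on pairs in $G$ that start on $\partial V$. The same argument for $-u$, $-v$ and $-K$ treats pairs that end on $\partial V$. By (∗) and additivity, $\Delta\le0$ on $G$. □

### 3.3 The Marginal Function

Let $K$ be a convex body, and fix $u$ and $V$. Let $D$ be the open set of those $z$ for which $(V,z)$ is a peak. Subadditivity of $\sigma$ gives

$$M(z')\le M(z)+\sigma(z'-z),\quad\text{and equality implies }Z(z')\subset Z(z).\tag{6}$$

The next two lemmas show that either the peak descends to a lower dimension, or every normal ray meets the set of maximizers.

**Lemma 2** (Reduction to a section) *Suppose that $M$ is not locally convex on $D$. Then $m\ge2$, and there are $\bar p\in\operatorname{int}K$, a linear hyperplane $Y$ with orthogonal projection $\pi$, and a continuous function $\hat u$ on an open subset of $Y$, such that:*

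- (i) *$\hat u$ has a peak for $\hat K\equiv(K-\bar p)\cap Y$;*
- (ii) *if $\varphi$ is a test function for $\hat u$ at $y'$, then $\langle\bar p,\cdot\rangle+\varphi\circ\pi$ is a test function for $u$ at some $y$ with $\pi y=y'$.*

*Proof* There are a segment $\{z+sa:|s|\le1\}\subset D$ and $c\in\mathbb R$ such that $M(z+sa)-cs$ attains its maximum over $[-1,1]$ only at interior points. By (6), this forces $-\sigma(-a)<c<\sigma(a)$. Choose $\bar p\in\operatorname{int}K$ with $\langle\bar p,a\rangle=c$. After translating $K$, we may assume that $\bar p=0$ and $c=0$. With $Y\equiv a^\perp$, we then have $\sigma_{\hat K}(\pi y)=\min_{s\in\mathbb R}\sigma(y-sa)$.

Let $\mu$ be the maximum of $f(y,s)\equiv u(y)-\sigma(y-z-sa)$ over $\bar V\times[-1,1]$. It is not attained when $y\in\partial V$ or $s=\pm1$. Choose $\mu'<\mu$ larger than all values of $f$ at such points, and put
$$V'\equiv\{y\in V:\max_{|s|\le1}f(y,s)>\mu'\}.$$
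Since $f$ is concave in $s$, for $y\in\overline{V'}$ we have
$$\max_{|s|\le1}f(y,s)=\max_{s\in\mathbb R}f(y,s)=u(y)-\sigma_{\hat K}(\pi y-\pi z).$$
This quantity exceeds $\mu'$ in $V'$ and equals $\mu'$ on $\partial V'$. For $y'\in\pi V'$ define
$$\hat u(y')\equiv\max\{u(y):y\in\overline{V'},\ \pi y=y'\}.$$
The maximum is attained in the open set $V'$. Hence $\hat u$ is continuous and (ii) holds.

The maximizers of $\hat u-\sigma_{\hat K}(\cdot-\pi z)$ are the points $\pi y$ with $f(y,s)=\mu$ for some $s\in[-1,1]$. They form a nonempty compact subset of $\pi V'$. It remains to see that $\pi z$ is not among them. If it were, we would have $f(y,s)=\mu$ and $y-z-sa=ta$, with $t\ne0$ because $z+sa\in D$. Then $f(y,\cdot)$ would be affine with nonzero slope near its interior maximum point $s$, which is impossible. This proves (i) and shows that $Y\ne\{0\}$. □

**Lemma 3** (Normal rays) *Suppose that $M$ is locally convex on $D$, and let $z\in D$ and $p\in\partial M(z)$. Then $p\in K$, and:*

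- (i) *if $M$ is differentiable at $z$, then $Z(z)\subset z+N_K(p)$, and in particular $p\in\partial K$;*
- (ii) *for every nonzero $\omega\in N_K(p)$, there is $t>0$ such that $z+t\omega\in Z(z)$.*

*Proof* Inequality (6) gives $p\in K$. In case (i), each $y\in Z(z)$ satisfies
$$\sigma(y-z+a)-\sigma(y-z)\ge M(z)-M(z-a)=\langle p,a\rangle+o(\|a\|),$$
so $p\in\partial\sigma(y-z)$.

For (ii), put $g(t)\equiv M(z+t\omega)-M(z)-t\sigma(\omega)$ for $t\ge0$. This function is nonincreasing by (6), and it tends to $-\infty$. It vanishes for small $t$, because $\sigma(\omega)=\langle p,\omega\rangle$. So its zero set is an interval $[0,t_0]$ with $t_0>0$. For $z'\equiv z+t_0\omega$, (6) gives $Z(z')\subset Z(z)\subset V$. Since $g$ is not convex near $t_0$, we have $z'\notin D$. Therefore $z'\in Z(z')\subset Z(z)$. □

## 4 Sufficiency of the Normal Aronsson Equation

### 4.1 Hamiltonians without Flat Parts

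Theorem 2 (a) rests on the following statement about nested convex sets.

**Theorem 3** (Cone comparison) *Let $K\subset\mathbb R^m$ be a convex body, and let $\mathcal C$ be a family of convex sets containing $K$, totally ordered by inclusion. Let $u\in C(U)$. Assume that whenever $\varphi$ is a test function for $u$ at $y$ and $q\equiv\nabla\varphi(y)\notin K$, there are $C\in\mathcal C$ containing $q$ and a nonzero $\omega\in N_C(q)$ with $\langle\nabla^2\varphi(y)\omega,\omega\rangle\ge0$. Then $u$ has no $K$-peak.*

The difficulty is that the normals $\omega$ have no modulus of continuity, and $\partial K$ has no curvature bound. We deal with it by finding a point where $M$ has a quadratic upper bound in the norms of Proposition 1, along a sequence of scales. Fix $r_0>0$ with $\bar B(0,r_0)\subset K$, and note that

$$(1-\eta)K+\bar B(0,\eta r_0)\subset K\qquad(0<\eta<1).\tag{7}$$

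**Lemma 4** *Let $M:\mathbb R^m\to\mathbb R$ satisfy the inequality in (6) and be convex on an open ball $B$. Then there are a point $z\in B$ at which $M$ is differentiable, a number $\theta>0$ and a sequence $\eta_k\downarrow0$ with the following property. Putting $p\equiv\nabla M(z)$, $\tau_k\equiv\theta\eta_k$ and $n_k(a)\equiv|a|_{(1-\eta_k)p}/\tau_k$, we have*

$$M(z+a)\le M(z)+\langle p,a\rangle+2\tau_kn_k(a)^2\quad\text{whenever }n_k(a)\le1/2.\tag{8}$$

*Proof* Write $B=B(z_0,2\rho)$ and set $\theta\equiv\rho r_0/(2\vartheta)$. Fix $\eta\in\,]0,1/2]$, and put $\tau\equiv\theta\eta$ and $\Phi(x)\equiv\tau F^*(x/\tau)$. Since $F$ is bounded on $(1-\eta/2)K$, the function $\Phi-(1-\eta/2)\sigma$ is bounded below. Hence, for every $\xi$, the function
$$z\mapsto(1-\eta)M(z)-\Phi(z-\xi)$$
attains its maximum over $\mathbb R^m$. Let $A_\eta$ be the set of all maximizers obtained for $\xi\in\bar B(z_0,\rho)$.

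Let $z$ be such a maximizer and $q\equiv\nabla\Phi(z-\xi)$, so that $z-\xi=\tau\nabla F(q)$. By (6), $q\in(1-\eta)K$. By (7) and Proposition 1 (ii),
$$\|z-\xi\|\le\tau\vartheta/(\eta r_0)=\rho/2.$$
Thus $A_\eta$ is a compact subset of $\bar B(z_0,3\rho/2)$. The function $M$ is convex near $z$ and touched there from above by a smooth function. It is therefore differentiable at $z$, with $(1-\eta)\nabla M(z)=q$. Proposition 1 (iv) now gives (8) at $z$ for this value of $\eta$.

We claim that $\operatorname{vol}A_\eta\ge\operatorname{vol}B(z_0,\rho)$. Assume first that $M$ is smooth. The map $z\mapsto z-\tau\nabla F((1-\eta)\nabla M(z))$ sends $A_\eta$ onto $\bar B(z_0,\rho)$. On $A_\eta$ its derivative is
$$I-(1-\eta)\nabla^2\Phi(z-\xi)^{-1}\nabla^2M(z),\qquad\text{where }0\le(1-\eta)\nabla^2M(z)\le\nabla^2\Phi(z-\xi).$$
The determinant lies in $[0,1]$, and the area formula gives the claim. In general, apply this to mollifications of $M$. They satisfy the inequality in (6), are eventually convex on $B(z_0,7\rho/4)$, and converge uniformly. Their sets of maximizers eventually lie in any given neighbourhood of $A_\eta$, so the claim follows.

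The sets $A_{1/j}$, $j\ge2$, lie in $B$ and have volumes bounded away from zero. Hence some point belongs to infinitely many of them. □

*Proof of Theorem 3* Take a counterexample of least dimension $m$, and fix $V$ with $D\ne\emptyset$.

*Step 1: $M$ is locally convex on $D$.* Otherwise apply Lemma 2. We check that $\hat u$ satisfies the hypothesis for $\hat K$ and the sets $(C-\bar p)\cap Y$, $C\in\mathcal C$. A test function for $\hat u$ with gradient $\hat q\notin\hat K$ lifts to one for $u$ with gradient $\bar p+\hat q\notin K$. This yields $C$ and $\omega$. The vector $\pi\omega$ is normal to $(C-\bar p)\cap Y$ at $\hat q$ and satisfies the required inequality. It is nonzero, because $\bar p\in\operatorname{int}C$ gives $\langle\omega,\hat q\rangle>0$. This contradicts the minimality of $m$.

*Step 2: the norms $n_k$.* Apply Lemma 4 on a ball $B\subset D$, and normalize so that $z=0$ and $M(0)=0$. Put
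$$Z\equiv Z(0),\qquad N\equiv N_K(p),\qquad L\equiv\operatorname{span}N,\qquad w\equiv u-\langle p,\cdot\rangle.$$
By Lemma 3 (i), $p\in\partial K$ and $Z=\{y\in N\cap\bar V:w(y)=0\}$. From $u(\ell+a)\le M(a)+\sigma(\ell)$ and (8),

$$w(\ell+a)\le2\tau_kn_k(a)^2\quad\text{if }\ell\in N,\ n_k(a)\le1/2,\ \ell+a\in\bar V.\tag{9}$$

With $c_0\equiv3\vartheta\theta/r_0$ and $c_1\equiv\|p\|/\theta$, the norms have three properties:

- (N1) $\|a\|\le c_0n_k(a)$ for all $a$;
- (N2) if $n_k(a_k)$ is bounded, then all cluster points of $(a_k)$ lie in $L$;
- (N3) if $\|\omega\|=1$ and $\sigma(\omega)\le\langle p,\omega\rangle+t\tau_k$, then $n_k(\omega)\le t+c_1$.

Property (N1) follows from (7) and Proposition 1 (iii), and (N3) follows from Proposition 1 (i). For (N2), let $v\in L^\perp$. Both $v$ and $-v$ are tangent to $K$ at $p$, so $\operatorname{dist}(p\pm tv,K)=o(t)$. By (7), $(1-\eta_k)p\pm\eta_kv\in K$ for large $k$. Proposition 1 (iii) then gives $\langle v,a_k\rangle\le3\vartheta\theta\,n_k(a_k)$. Since $v\in L^\perp$ is arbitrary, (N2) follows.

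*Step 3: a direction selected by $\mathcal C$.* Let $Q_k\equiv\bar B(p,\tau_k)$, which is not contained in $K$. Let $C_k$ be the union of $K$ and of all members of $\mathcal C$ that do not contain $Q_k$. It is convex. We have $Q_k\not\subset\operatorname{int}C_k$: otherwise $Q_k$ would lie in the convex hull of finitely many points of $C_k$, and hence in one of the nested sets forming $C_k$. By separation, there is a unit vector $e_k$ with

$$\langle q-p,e_k\rangle\le\tau_k\quad\text{for all }q\in C_k.\tag{10}$$

In particular $\sigma(e_k)\le\langle p,e_k\rangle+\tau_k$. So $n_k(e_k)\le1+c_1$, and after passing to a subsequence, $e_k\to e\in N$.

*Step 4: an exterior ball.* Take $x\in B\cap\operatorname{ri}N$ with $x\notin Z$. Since $\langle p,x\rangle\le M(x)\le\sigma(x)=\langle p,x\rangle$, we have $p\in\partial M(x)$ and $Z(x)\subset Z$. By Lemma 3 (ii), there is a first $t_0>0$ with $x+t_0e\in Z$. This point lies in $\operatorname{ri}N$.

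The Lipschitz function $s\mapsto\operatorname{dist}(x+se,Z)$ has a negative derivative at points $s<t_0$ arbitrarily close to $t_0$. For such an $s$, put $b\equiv x+se$ and let $\bar y\in Z$ be nearest to $b$. Then $\langle\bar y-b,e\rangle>0$. Taking $s$ close enough to $t_0$, we also have $\bar y\in\operatorname{ri}N$. Define
$$\psi_0(y)\equiv\kappa\big(\|y-b\|^2-\|\bar y-b\|^2+\|y-\bar y\|^2\big),$$
where $\kappa>0$ is chosen so that $\zeta\equiv\nabla\psi_0(\bar y)$ satisfies $\langle\zeta,e\rangle=2$. Fix

$$\Lambda>4\kappa+6(\|\zeta\|+c_1)^2,\tag{11}$$

and put $\psi\equiv(1-\exp(-\Lambda\psi_0))/\Lambda$. Then $\psi>0$ on $Z\setminus\{\bar y\}$, and
$$\psi(\bar y)=0,\qquad\nabla\psi(\bar y)=\zeta,\qquad\nabla^2\psi(\bar y)=4\kappa I-\Lambda\,\zeta\otimes\zeta.$$

*Step 5: the test functions.* Choose $r>0$ with $\bar B(\bar y,r)\subset V$ and $\bar B(\bar y,2r)\cap L\subset N$, and let $\delta\equiv\min\{1/2,r/c_0\}$. Put
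$$d_k(y)\equiv\min_{\ell\in L}n_k(y-\ell),\qquad T_k\equiv\{y\in\bar B(\bar y,r):d_k(y)\le\delta\}.$$
The function $d_k^2$ is a nonnegative quadratic form, and $d_k\le n_k$. For $y\in T_k$, the minimizing $\ell$ lies in $N$ by (N1). So (9) gives $w\le2\tau_kd_k^2$ on $T_k$.

Let $y_k$ maximize $w-\tau_k(\psi+3d_k^2)$ over $T_k$. This function vanishes at $\bar y$, and therefore
$$\tau_k\big(\psi(y_k)+3d_k(y_k)^2\big)\le w(y_k)\le2\tau_kd_k(y_k)^2.$$
Thus $w(y_k)\to0$ and $\psi(y_k)+d_k(y_k)^2\le0$. By (N2), every cluster point of $(y_k)$ lies in $L\cap\bar B(\bar y,r)\subset N$. There $w=0$ and $\psi\le0$, so the cluster point is $\bar y$. Consequently $y_k\to\bar y$ and $d_k(y_k)\to0$.

For large $k$, the point $y_k$ is interior to $T_k$, and
$$\varphi_k\equiv\langle p,\cdot\rangle+\tau_k(\psi+3d_k^2)$$
is a test function for $u$ at $y_k$. By the Cauchy–Schwarz inequality, $q_k\equiv\nabla\varphi_k(y_k)$ satisfies

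$$\big|\tau_k^{-1}\langle q_k-p,\omega\rangle-\langle\nabla\psi(y_k),\omega\rangle\big|\le6\,d_k(y_k)\,n_k(\omega)\quad\text{for all }\omega.\tag{12}$$

*Step 6: conclusion.* Taking $\omega=e_k$ in (12) gives $\tau_k^{-1}\langle q_k-p,e_k\rangle\to2$. By (10), $q_k\notin C_k$ for large $k$, and in particular $q_k\notin K$. The hypothesis provides a member $C\ni q_k$ of $\mathcal C$ and a unit vector $\omega_k\in N_C(q_k)$ with $\langle\nabla^2\varphi_k(y_k)\omega_k,\omega_k\rangle\ge0$. Since $q_k\notin C_k$, this member contains $Q_k$.

Put $t_k\equiv\tau_k^{-1}\langle q_k-p,\omega_k\rangle$. From $p+\tau_k\omega_k\in C$ we get $t_k\ge1$. From $K\subset C$ and (N3) we get $n_k(\omega_k)\le t_k+c_1$. Now (12) shows that $(t_k)$ is bounded and that $t_k=\langle\zeta,\omega_k\rangle+o(1)$. Hence
$$0\le\langle\nabla^2\psi(y_k)\omega_k,\omega_k\rangle+6n_k(\omega_k)^2\le4\kappa-\Lambda+6(\|\zeta\|+c_1)^2+o(1),$$
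which contradicts (11). □

*Proof of Theorem 2 (a)* Let $u$ be a locally Lipschitz viscosity solution. Suppose that

$$E(v,V)\le\lambda<E(u,V)\tag{13}$$

for some $\lambda\in\mathbb R$, with $V$ and $v$ as in Definition 1. We have $\nabla u=\nabla v$ a.e. on $\{u=v\}$. So, for some $t>0$, (13) still holds on one of the sets $\{\pm(u-v)>t\}\Subset V$, with $v\pm t$ in place of $v$. We may therefore assume that $\nabla v$ is bounded and, after shrinking $U$, that $\nabla u$ is bounded.

Let $\mu\ge\lambda$ be such that $\{H\le\mu\}$ has interior points. Such $\mu$ exist, because $H$ is bounded above on simplices. Take $R$ larger than both gradient bounds, and so large that $K\equiv\{H\le\mu\}\cap\bar B(0,R)$ is a convex body. If a test function for $u$ has gradient $q\notin K$, then $H(q)>\mu$. So $q\notin\operatorname{argmin}H$, and $N^l_H(q)\ne\{0\}$ by (a). Theorem 3 therefore applies with $\mathcal C\equiv\{S^l_H(q):H(q)>\mu\}$. It applies in the same way to $-u$ and $-K$. Lemma 1 and (1) give $E(u,V)\le\mu$.

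Let $\mu_0$ be the infimum of these $\mu$. Then $\lambda<E(u,V)\le\mu_0$. The nested convex sets $\{H\le\mu\}$, $\mu<\mu_0$, have empty interior, so their union lies in a hyperplane. If $\{H\le\mu_0\}$ had interior points, $H$ would have a flat part at the non-minimal value $\mu_0$. Hence $\{H\le\mu_0\}$ also lies in a hyperplane, say with normal $a\neq0$. Then $\langle\nabla(u-v),a\rangle=0$ a.e. in $V$. Since $u=v$ on $\partial V$, we get $u=v$ in $V$, contradicting (13). □

**Corollary 1** (Lipschitz continuity of solutions) *If $H$ satisfies (a) and has bounded sublevel sets, then every continuous viscosity solution of (3) is locally Lipschitz, and hence an absolute minimizer. Again the equation is needed only outside $\operatorname{argmin}H$.*

*Proof* Let $V\equiv B(x_0,2r)\Subset U$. Choose $R$ with $Rr>\operatorname{osc}_{\bar V}u$, and $\mu$ with $K\equiv\{H\le\mu\}\supset\bar B(0,R)$. By Theorem 3, $u$ has no $K$-peak. For $x\in B(x_0,r)$, the set $Z(x)$ does not meet $\partial V$, so $x\in Z(x)$. This means that $u(y)-u(x)\le\sigma_K(y-x)$ for all $y\in V$. □

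### 4.2 Locally Lipschitz Hamiltonians

When $H$ has flat parts, the gradients $q_k$ above may fall into them, and there (3) gives no information. For locally Lipschitz $H$ we use the coarea formula [12] instead. The geometric input is the following lemma, in which $\mathcal H^{m-1}$ denotes Hausdorff measure.

**Lemma 5** *In the setting of Section 3.3, let $M$ be locally convex on $D$, and let $B$ be an open ball with $\bar B\subset D$. Then the compact set $T\equiv\bigcup_{z\in\bar B}Z(z)$ satisfies $\mathcal H^{m-1}(T)>0$.*

*Proof* Let $j$ be the gauge of $K$, and let $j_n$ and $M_n$ be mollifications of $j$ and $M$, with $M_n$ convex on $B$. The fields $b_n\equiv\nabla j_n\circ\nabla M_n$ are bounded by a constant $c$.

For $t\ge0$, the map $z\mapsto z+tb_n(z)$ has Jacobian at least $1$ on $B$, since a product of two positive semidefinite matrices has nonnegative eigenvalues. It is also injective. Indeed, suppose that $z$ and $z'$ have the same image, and pair this equality with $\nabla M_n(z)-\nabla M_n(z')$. Monotonicity gives $\langle z-z',\nabla M_n(z)-\nabla M_n(z')\rangle=0$. By convexity $\nabla M_n(z)=\nabla M_n(z')$, and so $z=z'$.

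Cover $T$ by finitely many balls $B(y_i,r_i)$ with $r_i\le1$. At a differentiability point $z\in B$ of $M$, every cluster point $\omega$ of $(b_n(z))$ belongs to
$$\partial j(\nabla M(z))=\{\omega\in N_K(\nabla M(z)):\sigma(\omega)=1\}.$$
By Lemma 3, $z+t\omega\in T$ for some $t\in[0,t_1]$, where $t_1$ depends only on $K$, $B$ and $V$. So, for all large $n$, the path $t\mapsto z+tb_n(z)$ meets some $B(y_i,r_i)$ by time $t_1$. It then stays in $B(y_i,(1+c)r_i)$ for a time $r_i$.

By Fubini's theorem and the Jacobian bound, the points $z$ for which this happens with a given $i$ and $n$ have volume at most
$$(t_1+1)\,r_i^{-1}\operatorname{vol}B(0,(1+c)r_i)=c'r_i^{m-1}.$$
Fatou's lemma gives $\operatorname{vol}B\le c'\sum_ir_i^{m-1}$, with $c'$ independent of the cover. □

*Proof of Theorem 2 (b)* Let $P$ be a convex body. Call a continuous function *admissible* if each of its test functions, with gradient $q$ and Hessian $X$, satisfies two conditions. First, $q\in\operatorname{int}P$. Second, if $q\in\bar S^<_H(q)$, then $\langle X\omega,\omega\rangle\ge0$ for some nonzero $\omega\in N^l_H(q)$. Put $K_\mu\equiv\overline{\{H<\mu\}}\cap P$.

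*Claim. If $\{H<\mu\}$ meets $\operatorname{int}P$, then an admissible function has no $K_\mu$-peak.*

The claim implies the theorem. Indeed, reduce (13) to the case of bounded gradients as before, and let $P$ be a large ball centred at $0$. The claim, its counterpart for $-u$, and Lemma 1 give $E(u,V)\le\mu$ for all $\mu>\lambda$, a contradiction.

To prove the claim, take a counterexample $u$ of least dimension, with a peak $(V,z_0)$. Choose $V\Subset U'\Subset U$ and form the sup-convolutions
$$v(x)\equiv\max_{x'\in\overline{U'}}\Big(u(x')-\frac{\|x'-x\|^2}{2\varepsilon}\Big),\qquad w(y)\equiv\max_{x\in\mathbb R^m}\Big(v(x)-\frac{\|x-y\|^2}{2\varepsilon}\Big).$$
For small $\varepsilon$ both are admissible near $\bar V$, because their test functions are translates of test functions for $u$, see [10]. We may also assume that $(V,z_0)$ is a $K_\gamma$-peak of $w$ for all $\gamma$ in an interval $J=\,]\mu',\mu]$ on which $\{H<\gamma\}$ meets $\operatorname{int}P$.

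Admissibility passes to the sections of Lemma 2, with Hamiltonian $H(\bar p+\cdot)|_Y$ and body $(P-\bar p)\cap Y$. The argument is that of Step 1 above. Here $\pi\omega\ne0$, because in the second condition $\bar p+Y$ meets the open set $\{H<H(q)\}$. The section of $K_\gamma$ is the corresponding body for the restricted data, since $\bar p\in\operatorname{int}K_\gamma$. By minimality of the dimension, the marginal function of $w$ for $K_\gamma$ is locally convex on its set $D$. Lemma 5 thus gives sets $T_\gamma$ with $\mathcal H^{m-1}(T_\gamma)>0$ for all $\gamma\in J$.

Let $G$ be the compact set of points $x$ that realize the maximum defining $w(y)$ for some $y\in\bar V$. For small $\varepsilon$ it lies in the region where $v$ is admissible. Since $v+\|\cdot\|^2/(2\varepsilon)$ is convex, $v$ is differentiable at each such $x$, with $y=x-\varepsilon\nabla v(x)$ and
$$|v(x+a)-v(x)-\langle\nabla v(x),a\rangle|\le\|a\|^2/(2\varepsilon)\quad\text{for all }a.$$
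It follows that $\nabla v$ is Lipschitz on $G$. Hence $G_\gamma\equiv\{x\in G:x-\varepsilon\nabla v(x)\in T_\gamma\}$ satisfies $\mathcal H^{m-1}(G_\gamma)>0$.

Let $x\in G_\gamma$, $p\equiv\nabla v(x)$ and $y\equiv x-\varepsilon p$. For some $z\ne y$ and all small $a$,
$$\langle p,a\rangle-\frac{\|a\|^2}{2\varepsilon}\le w(y+a)-w(y)\le\sigma_{K_\gamma}(y-z+a)-\sigma_{K_\gamma}(y-z)\le\sigma_{K_\gamma}(a).$$
So $p\in\partial\sigma_{K_\gamma}(y-z)$, and $p$ lies on the boundary of $K_\gamma$. As $p\in\operatorname{int}P$, we get $H(p)=\gamma$, $p\in\bar S^<_H(p)$ and $N^l_H(p)=N_{K_\gamma}(p)$. For $\omega$ in this cone, any $b\in\mathbb R^m$ and small $s>0$,

$$v(x+s\omega+sb)\le w(y+s\omega)+\frac{\|\varepsilon p+sb\|^2}{2\varepsilon}\le v(x)+s\langle p,\omega+b\rangle+\frac{s^2\|b\|^2}{2\varepsilon}.\tag{14}$$

Let $f$ be a Lipschitz extension of $H\circ\nabla v|_G$ to $\mathbb R^m$. Almost every $x\in G$ is a density point of $G$ at which $f$ is differentiable, $v$ has a second order expansion with symmetric matrix $X$, and $\nabla v|_G$ has derivative $X$, see [20, Theorem 13.51]. Suppose that such a point lies in some $G_\gamma$. Testing with $X+\delta I$ and letting $\delta\downarrow0$ gives a unit vector $\omega\in N^l_H(p)$ with $\langle X\omega,\omega\rangle\ge0$. By (14), $\langle X(\omega+b),\omega+b\rangle\le\|b\|^2/\varepsilon$ for all $b$. This forces $X\omega=0$.

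Consequently $\langle\nabla v(x')-p,\omega\rangle=o(\|x'-x\|)$ for $x'\in G$. We have $H\ge\gamma$ on the half-space $\{q:\langle q-p,\omega\rangle\ge0\}$, and $H$ is locally Lipschitz. So $f(x')\ge f(x)-o(\|x'-x\|)$ on $G$, and therefore $\nabla f(x)=0$.

All the sets $G_\gamma$ thus lie in a Borel set $\Sigma$ on which $\nabla f=0$ a.e. By the coarea formula,
$$0=\int_\Sigma\|\nabla f\|\,dx=\int_{\mathbb R}\mathcal H^{m-1}\big(\Sigma\cap f^{-1}(\gamma)\big)\,d\gamma.$$
The last integrand is positive on $J$, a contradiction. □

## 5 Relationship with the Subdifferential Equation

In [1], the Aronsson equation is understood through the subdifferential. Subsolutions are required to satisfy

$$\max_{\omega\in\partial H(\nabla\varphi(y))}\langle\nabla^2\varphi(y)\omega,\omega\rangle\ge0\tag{15}$$

for every test function $\varphi$ at $y$, and solutions are defined by symmetry as in Definition 2. For convex $H$, the two formulations have the same locally Lipschitz solutions.

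**Corollary 2** (Convex Hamiltonians) *Let $H:\mathbb R^m\to\mathbb R$ be convex. A locally Lipschitz function is an absolute minimizer if and only if it is a viscosity solution in the sense of (15). If $H$ has bounded sublevel sets, every continuous solution in this sense is locally Lipschitz.*

*Proof* Convex functions satisfy (a). At $p\notin\operatorname{argmin}H$, we have $0\notin\partial H(p)$ and $N^l_H(p)=\operatorname{cone}\partial H(p)$ by [19, Corollary 23.7.1]. So the two conditions coincide there. On $\operatorname{argmin}H$, (15) holds trivially. The conclusion follows from Theorems 1 and 2 and Corollary 1. □

For locally Lipschitz quasiconvex $H$, one may read (15) with the limiting subdifferential. By [4, Theorem 8], this subdifferential generates $N^l_H(p)$ when $0\notin\partial H(p)$. At stationary points, however, (15) says nothing, and this loss can be total.

*Remark 1* Let $A\subset\mathbb R$ be a measurable set such that both $A$ and its complement have positive measure in every interval. Let $H(p)$ be the measure of $A\cap[0,\|p\|]$. This function is Lipschitz, quasiconvex and strictly increasing in $\|p\|$. Its gradient vanishes on a dense set, so $0\in\partial H(p)$ for all $p$. Every continuous function is then a solution in the sense of (15), including $-\|x\|^2$, which is not an absolute minimizer. In contrast, $N^l_H(p)=\mathbb R_+p$ for $p\ne0$, and (3) is the normalized infinity Laplace equation.
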